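\documentclass{amsart}
\usepackage{amssymb,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\hr}{h_{\mathrm{reg}}}
\newcommand{\hd}{h_{\mathrm{dec}}}
\newcommand{\hc}{h_{\mathrm{cov}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The exact rate for inferring Gaussian process manifolds at every noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A manifold observed with noise is often reconstructed by local Gaussian process regression. We determine when the reconstruction problem is as easy as regression, and how hard it is otherwise. Suppose a $d$-dimensional manifold is embedded in $\R^D$ by a Mat\'ern process of smoothness $\nu>2$, and $n\leq D^2$ samples are observed with Gaussian noise of standard deviation $\sigma$. We find the optimal Hausdorff error up to constant factors for every $\sigma>0$. The error follows the regression rate until the resolution reaches $\sigma$, and then stalls on a long plateau. After the plateau it decays polynomially again, with exactly half the regression exponent. For fixed $\sigma$ the rate is $(D/n)^{\nu/(4\nu+2d)}$. The last regime is attained by a semidefinite program built from local covariance matrices, whose analysis rests on a sum of squares decomposition with no loss of smoothness. The lower bounds hold under the prior itself, so they also give the size of posterior credible sets.
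\end{abstract}

\maketitle

{\it Keywords:} Deconvolution; Gaussian process; Local covariance matrix; Manifold reconstruction; Sum of squares

\section{Introduction}

High-dimensional data are often modeled as noisy samples from an unknown manifold, and Gaussian processes give a natural prior for this manifold \cite{Law}. Dunson and Wu \cite{DW} reconstruct it through Gaussian process regressions in charts obtained from local covariance matrices. They prove that the charts are valid when the noise is small compared to the bandwidth and the reach. Their work leaves open how accurately the manifold can be inferred, when this is as easy as regression, and how much uncertainty remains in the posterior. This article answers these questions for Mat\'ern processes when the ambient dimension $D$ is at least $\sqrt n$. For comparison, the spectrograms in \cite{DW} have $D=14775$ and $n=83$.

As an illustration, consider a closed curve drawn from a Mat\'ern process of smoothness $5/2$, with noise level $D^{-1/2}\leq\sigma<1$. As $n/D$ increases, the optimal Hausdorff error first decreases like $(\sigma^2D/n)^{5/12}$, as if the latent positions were observed. This ends at $n/D=\sigma^{-4}$. The error then stays at $\sigma^{5/2}$, up to a logarithmic factor that we identify, until $n/D$ is about $\sigma^{-7}$. From there on it decreases like $(\sigma^5D/n)^{5/24}$. In this last regime we recover features of the curve that are much smaller than the uncertainty in the position of any one sample.

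We make two contributions. (1) Theorem \ref{main} gives matching upper and lower bounds for the error at all noise levels, with no logarithmic gap. (2) Theorem \ref{covthm} gives an optimal estimator below the noise level, for an unknown sampling density that is only bounded above and below. Its main ingredient, Theorem \ref{sos}, is a decomposition of nonnegative Sobolev functions.

We first discuss earlier rates. Without noise, \cite{AL} obtains $(\log n/n)^{k/d}$ for $C^k$ manifolds. Under small Gaussian noise, \cite{FILN1,YSLY,LY} attain errors of order $\sigma^2$ or $\sigma^2\log(1/\sigma)$, and \cite{Ridge} proves minimax optimality in a critical noise regime. For fixed $\sigma$, the worst case error over manifolds with bounded reach decays at best logarithmically \cite{GPVW}. The algorithm of \cite{FILN2} allows any $\sigma$, with a sample size exponential in $(\sigma/\varepsilon)^2$ for error $\varepsilon$. Moments give faster rates for finite-dimensional families such as algebraic sets \cite{GMSS}. The closest work of this kind is \cite{LK}, which shows that third moments locally determine piecewise linear curves in high dimension. These results do not give a polynomial rate for a nonparametric manifold under fixed noise.

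Our second contribution builds on several known ideas. Third moments identify finite mixtures with linearly independent means \cite{HK,AGHKT}, and random perturbations make such problems well conditioned \cite{BCMV}. Here the mixture has a continuum of components. Moment matrices are used to describe supports in \cite{PPL}. Writing nonnegative functions as sums of localized squares goes back to \cite{FP}. The decomposition at a nondegenerate minimum in \cite{RMB} loses two derivatives, a loss that we must avoid to obtain the exact rate. Table \ref{tab} lists the notation.

\begin{table}[h]
\caption{Main notation.}\label{tab}
\begin{tabular}{|l|l|}\hline
Symbol & Meaning\\ \hline\hline
$M$, $d_M$, $B(x,t)$ & Latent manifold, geodesic distance and geodesic ball\\
$\iota$, $P$ & Random embedding in $\R^D$; sampling density and its measure\\
$\nu$, $s$, $\ell$ & Smoothness $\nu>2$, $s=\nu+d/2$ and $\ell=\lfloor\nu\rfloor$\\
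$\sigma$, $r$ & Noise level and $r=\min(\sigma,1)$\\
$\hr,\hd,\hc,h_*$ & The resolutions in \eqref{scales} and \eqref{hstar}\\
$g=V^\top\iota$ & Coarse coordinates in $\R^m$\\
$d_H$, $|\cdot|$, $\|\cdot\|_2$ & Hausdorff distance, Euclidean norm and $L^2(M)$ norm\\ \hline
\end{tabular}
\end{table}

\section{Manifold reconstruction above and below the noise level}

\subsection{Setup of the problem}
Let $M$ be a smooth, closed and connected Riemannian manifold of dimension $d$. Let $(\lambda_k^2,\varphi_k)_{k\geq1}$ be the orthonormal eigenpairs of $1-\Delta$ in increasing order. The Sobolev space $H^s$ has norm $\|F\|_{H^s}^2=\sum_k\lambda_k^{2s}(\int F\varphi_k)^2$.

\begin{assumption}\label{model}
Fix $\nu>2$ and $\rho>0$, and let $s=\nu+d/2$. The map $\iota:M\to\R^D$ is
\[
\iota=\iota_0+\frac{\rho}{\sqrt D}\sum_{k\geq1}\lambda_k^{-s}\xi_k\varphi_k,\qquad \xi_k\sim\mathcal N(0,I_D),
\]
where the deterministic mean satisfies $\|\ip v{\iota_0}\|_{H^s}\leq A_0|v|$ for all $v\in\R^D$. We observe $y_i=\iota(x_i)+\eta_i$ for $i=1,\ldots,n$. Here $x_i$ has density $P$ with $0<P_m\leq P\leq P_M$, and $\eta_i\sim\mathcal N(0,\sigma^2I_D)$. All $\xi_k,x_i,\eta_i$ are independent, and $D\geq\sqrt n$.
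\end{assumption}

The coordinates of $\iota$ are independent Mat\'ern processes \cite{BTMD}, scaled so that $\iota(M)$ has diameter of order one. The mean may be zero or any fixed smooth embedding. Assumption \ref{model} is in force throughout. Constants, including those in $\lesssim$ and $\asymp$, depend only on $M,\nu,\rho,A_0,P_m,P_M$ unless stated otherwise, and $n$ is larger than such a constant. Norms of $\R^D$-valued maps use the Euclidean norm.

Our estimators use $d,\nu,\sigma$ and tuning constants $A,m,c_1,K,h_0,B$, which are fixed in the proofs. They do not use $P$ or any coordinates on $M$. They return $\{0\}$ if a step is undefined or the output is empty.

\subsection{Coarse coordinates and independent copies}
Split the sample into four parts of nearly equal size. Let the columns of $V\in\R^{D\times m}$ be the leading $m$ eigenvectors of $\sum y_iy_i^\top$ over the first part, and put $g=V^\top\iota$. We index the outputs by the grid $\mathcal G_h=\{a\in h^\nu\mathbb Z^m:|a|\leq A+1\}$.

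We also use the standard device of splitting Gaussian noise. Draw independent standard Gaussian vectors $\gamma_{i0},\ldots,\gamma_{i3}$ with average $\bar\gamma_i$, and set $y_i^{(j)}=y_i+2\sigma(\gamma_{ij}-\bar\gamma_i)$. Given $\iota(x_i)$, these four copies are independent $\mathcal N\{\iota(x_i),4\sigma^2I_D\}$ vectors.

\subsection{Main challenges and motivation}
Resolving the manifold at length scale $h$ gives Hausdorff error $h^\nu$. Three scales are relevant:
\begin{equation}\label{scales}
\begin{gathered}
\hr=\max\Big\{\Big(\frac{\log n}{n}\Big)^{\frac1d},\Big(\frac{\sigma^2D}{n}\Big)^{\frac1{2\nu+d}}\Big\},\qquad
\hd=\frac{\sigma}{\sqrt{\log(e+n\sigma^{2\nu+d-2}/D)}},\\
\hc=\Big(\frac{\sigma^4r^dD}{n}\Big)^{\frac1{4\nu+2d}},\qquad r=\min(\sigma,1).
\end{gathered}
\end{equation}
The first is the resolution of regression with observed inputs. The second is the limit set by deconvolving the errors in the inputs. The third comes from local covariance matrices. A neighborhood of radius $r$ contains about $nr^d$ samples. Features of scale $h$ give its covariance matrix eigenvalues of order $h^{2s}r^{-d}$, while the sampling error is $\sigma^2\{D/(nr^d)\}^{1/2}$. The two agree at $h=\hc$.

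Thus, about $(r/h)^d$ local eigenvectors carry information, far more than the $d$ needed for a chart. The challenge is to locate the manifold in their span, where the noise is still much larger than $h$. Linear functions of $\iota$ approximate all functions in $H^s$, so some signed linear weighting of the samples acts like a point mass on $M$. We search for weightings that are nearly positive and have nearly zero variance.

\subsection{Regression phase}
This phase combines local charts, as in \cite{DW}, with the deconvolution local polynomials of \cite{DFC}. Fix a positive Schwartz function $\mathsf K$ on $\R^m$ whose Fourier transform has compact support. If $f$ is $\mathsf K$ times a polynomial, define $f^*$ by $\widehat{f^*}(\zeta)=\exp(2\sigma^2|\zeta|^2/h^2)\hat f(\zeta)$. For $S\subset\{1,\ldots,m\}$ with $d$ elements, let $\phi(t)=\phi_S(t)$ be the vector of monomials of degree at most $\ell$ in $t_S$, starting with $1$.

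\begin{algo}[Regression with bandwidth $h$]\label{alg1}
For each $a\in\mathcal G_h$ and each $S$:
\begin{enumerate}
\item Put $t_i=(V^\top y_i^{(0)}-a)/h$. Let $\hat\Gamma$ and $\hat b$ be the averages of $h^{-d}(\mathsf K\phi\phi^\top)^*(t_i)$ and $h^{-d}(\mathsf K\phi)^*(t_i)y_i^{(1)\top}$ over the second part of the sample.
\item If $\hat\Gamma\succeq c_1I$, add the first row of $\hat\Gamma^{-1}\hat b$ to the output $\hat M$.
\end{enumerate}
\end{algo}

\subsection{Covariance phase}
Here $h=\hc\leq r$. Put $\kappa=(h/r)^{d/2}$ and $N=\lceil\kappa^{-2}(\log n)^{2d}\rceil$.

\begin{algo}[Reconstruction below the noise level]\label{alg2}\leavevmode
\begin{enumerate}
\item If $K\sigma\leq h_0$, let the centers $\{z_k\}$ be the output of Algorithm \ref{alg1} with bandwidth $K\sigma$. Otherwise use the single center $0$.
\item For each $k$, keep each sample of the third part independently with probability $\exp\{-|V^\top(y_i^{(0)}-z_k)|^2/(56\sigma^2)\}$. Average $(y_i^{(1)}-z_k)(y_i^{(1)}-z_k)^\top$ over the kept samples. Let $\Pi_k$ project onto the leading $N$ eigenvectors of this local covariance matrix, and put $\mathcal P_k(y)=z_k+\Pi_k(y-z_k)$.
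\item For each $k$, keep each sample of the fourth part independently with probability $\exp\{-|V^\top(y_i^{(0)}-z_k)|^2/(8\sigma^2)\}$. For $j\leq3$, let $\hat\mu_{k,j}(v_1,\ldots,v_j)$ be the average of $\prod_{l=1}^j\ip{v_l}{\mathcal P_k(y_i^{(l)})}$ over the kept samples. For a family $w=(w_k)$ of vectors in $\R^D$, define a number $\hat p(w)$, a vector $\hat z(w)$, a symmetric matrix $\hat T(w)$ and a norm by
\begin{gather*}
\hat p(w)=\sum_k\hat\mu_{k,1}(w_k),\qquad \ip v{\hat z(w)}=\sum_k\hat\mu_{k,2}(w_k,v),\\
v^\top\hat T(w)v=\sum_k\hat\mu_{k,3}(w_k,v,v),\qquad
\|w\|_*=\kappa\sum_k\{\hat\mu_{k,2}(w_k,w_k)+h^{2\nu}\kappa^2|w_k|^2\}^{1/2}.
\end{gather*}
\item For each $a\in\mathcal G_h$, search for $w,w'$ such that
\begin{align}
&\|w\|_*\leq B,\quad\|w'\|_*\leq B,\quad|\hat p(w)-1|\leq Bh^\nu,\quad\hat p(w')\leq B,\label{S1}\\
&\hat T(w'+\tau w)\succeq-B(1+\tau^2)h^{2\nu}I\qquad(\tau=0,1,\ldots,\lceil h^{-\nu}\rceil),\label{S2}\\
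&|V^\top\hat z(w)-a|\leq Bh^\nu,\quad\mathrm{tr}\{V^\top\hat T(w)V\}\leq|a|^2+Bh^\nu.\label{S3}
\end{align}
If there is a solution, choose one and add $\hat z(w)$ to the output $\hat M$.
\end{enumerate}
\end{algo}

The quantities $\hat p,\hat z,\hat T$ are the mass, mean and second moment of a signed weighting. Condition \eqref{S2} expresses approximate positivity, with the auxiliary weighting $w'$ absorbing the errors. Condition \eqref{S3} says that the coarse coordinates have almost no variance.

\subsection{Selection of the bandwidth}\label{select}
Define
\begin{equation}\label{hstar}
h_*=\min\big[1,\ \max\{\hr,\ \min(\hd,\hc)\}\big].
\end{equation}
If $h_*$ exceeds a small constant, we return $\{0\}$. Otherwise, we run Algorithm \ref{alg1} with $h=Kh_*$ when $\hd<\hc$, and Algorithm \ref{alg2} when $\hc\leq\hd$. The computation consists of polynomially many averages, eigendecompositions and semidefinite programs, each of size polynomial in $n$ and $D$. The degree of the polynomial depends on the model constants.

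\section{Theoretical analysis}

\subsection{Geometric preliminaries}
To measure how well a linear function of $\iota$ represents $F\in H^s$ at scale $h$, put
\[
\theta_h(v,F)=|v|+\|F\|_{H^s}+h^{-s}\|\ip v\iota-F\|_2.
\]

\begin{definition}
The map $\iota$ is regular with constant $A$ if $\|\iota\|_{C^2}\leq A$ and, for each $h\in[1/n,1]$, there is a smooth $\iota_h:M\to\R^D$ such that the following hold.
\begin{itemize}
\item[(R1)] $\|\iota-\iota_h\|_\infty\leq Ah^\nu$, $\|\iota_h\|_{C^2}\leq A$ and $\|\iota_h\|_{C^{\ell+1}}\leq Ah^{\nu-\ell-1}$.
\item[(R2)] If $Dh^d\geq A$, then $\theta_h(v,\ip v{\iota_h})\leq A|v|$ for all $v$.
\item[(R3)] If $Dh^d\geq A$, then for each $F\in H^s$ there is a vector $v$, supported on the first $\lceil D/2\rceil$ coordinates, with $\theta_h(v,F)\leq A\|F\|_{H^s}$.
\end{itemize}
\end{definition}

\begin{proposition}\label{reg}
There are constants $A,m,c_0$ with the following properties.

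(1) With probability at least $1-Ce^{-cD}$, $\iota$ is regular with constant $A$.

(2) If $\iota$ is regular, its first $\lceil D/2\rceil$ coordinates form a bi-Lipschitz embedding with constants of order one.

(3) If $\iota$ is regular and $(\sigma^2+\sigma^4)D/n\leq c_0$, then with probability at least $1-C/n$,
\begin{equation}\label{bilip}
|g(x)-g(x')|\asymp d_M(x,x')\qquad(x,x'\in M).
\end{equation}
\end{proposition}

The proof is in Appendix \ref{appA}. Our upper bounds use no property of the prior other than regularity.

\subsection{Accuracy of the two phases}
In Theorems \ref{regthm} and \ref{covthm}, we condition on a regular $\iota$ and on a matrix $V$ satisfying \eqref{bilip}. The constant $h_0$ is sufficiently small and $C_1$ is sufficiently large.

\begin{theorem}\label{regthm}
Suppose $h\leq h_0$ and
\begin{equation}\label{cond}
\min\Big(\frac{nh^{2s}}{\sigma^2D},\frac{nh^d}{\log n}\Big)\geq C_1e^{C_1\sigma^2/h^2}.
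\end{equation}
With probability at least $1-C/n$, Algorithm \ref{alg1} satisfies $d_H\{\hat M,\iota(M)\}\leq Ch^\nu$.
\end{theorem}

\begin{theorem}\label{covthm}
Suppose $\hc\leq\min(r,h_0)$. With probability at least $1-C/n$, Algorithm \ref{alg2} satisfies $d_H\{\hat M,\iota(M)\}\leq C\hc^\nu$.
\end{theorem}

The proofs are in Appendices \ref{appB} and \ref{appD}. The second relies on the following deterministic result, proved in Appendix \ref{appC}.

\begin{theorem}\label{sos}
Let $x\in M$, $0<h\leq1$ and $A_1\geq1$. Suppose $\|Q\|_{H^s}\leq A_1$, $Q(x)=0$ and $Q\geq d_M(\cdot,x)^2/A_1$. There are finitely many $F_j\in H^s$ and $\alpha_j\in[0,C]$ such that
\[
\sum_jF_j^2=1,\qquad\Big\|Q-\sum_j\alpha_jF_j^2\Big\|_2\leq Ch^s,\qquad\sum_j(\alpha_j^2+h^{2\nu})\|F_j\|_{H^s}^2\leq C,
\]
where $C$ depends only on $M$, $\nu$ and $A_1$.
\end{theorem}

\subsection{The optimal rate}
We now state the main result. Its proof is in Appendix \ref{appE}.

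\begin{theorem}\label{main}
Under Assumption \ref{model}, the following hold for every $\sigma>0$, with $h_*$ as in \eqref{hstar}.

(1) The estimator of Section \ref{select} satisfies
$\pr[d_H\{\hat M,\iota(M)\}\leq Ch_*^\nu]\geq1-C/n$.

(2) Suppose $P$ is smooth and $\alpha>0$. There are $c_\alpha>0$ and $n_\alpha$, which also depend on $P$, such that for $n\geq n_\alpha$ every estimator $\hat M$ satisfies
$\pr[d_H\{\hat M,\iota(M)\}\leq c_\alpha h_*^\nu]\leq\alpha$.
The estimator may be randomized and may use $M,\iota_0,\rho,\nu,P$ and $\sigma$.

Both probabilities are over the Gaussian process and the data.
\end{theorem}

\textbf{The three regimes.} For $\sigma\leq1/2$, the optimal error $h_*^\nu$ has the following order.
\begin{center}\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}\hline
Range of $n/D$ & Optimal error\\ \hline\hline
Up to $\sigma^{-(2\nu+d-2)}$ & $\min(1,\hr^\nu)$\\
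From there to $\sigma^{-(4\nu+d-4)}\log^{2\nu+d}(1/\sigma)$ & $\sigma^\nu\log^{-\nu/2}(e+n\sigma^{2\nu+d-2}/D)$\\
Beyond & $(\sigma^{4+d}D/n)^{\nu/(4\nu+2d)}$\\ \hline
\end{tabular}
\end{center}
The lower bound in the first row holds even if the $x_i$ are revealed. Hence, in that range a reduction to regression costs only a constant factor. When $n\sigma^{2\nu+d-2}/D\to\infty$, no method attains the regression rate.

\textbf{Noise larger than the reach.} For $\sigma\geq1$, the optimal error has order
\[
\min\big\{1,(\sigma^4D/n)^{\nu/(4\nu+2d)}\big\}.
\]
The noise in each coordinate may exceed the diameter of $\iota(M)$ by a factor growing with $n$. The logarithmic worst case of \cite{GPVW} therefore does not describe a typical Mat\'ern manifold in high dimension.

\subsection{Posterior uncertainty}
Suppose $P$ is smooth and known. Let $R_n$ be the infimum of the radii of Hausdorff balls that contain $\iota(M)$ with posterior probability at least $0.95$.

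\begin{corollary}
For each $\alpha>0$, there is $c>0$ such that $\pr(ch_*^\nu\leq R_n\leq Ch_*^\nu)\geq1-\alpha$ for all large $n$.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem \ref{main}(1) and Markov's inequality. If $R_n<ch_*^\nu$, some ball of radius $ch_*^\nu$ centered at a finite subset of $\mathbb Q^D$ has posterior probability at least $0.95$. The first such center in a fixed enumeration is an estimator. Theorem \ref{main}(2) gives $0.95\,\pr(R_n<ch_*^\nu)\leq\alpha/4$ for small $c$.
\end{proof}

\section{Discussion}
We have found the optimal accuracy for reconstructing a Mat\'ern manifold at every noise level. Local regression attains it up to the end of the plateau. After that point, the small eigenvalues of the local covariance matrices carry enough information to restore a polynomial rate.

Several questions remain. We do not determine the rate for $D<\sqrt n$, where higher moments should matter; the $\sigma^6$ sample size bound of \cite{LK} points to a further regime. Our estimators need $\sigma$, $\nu$ and bounds on the model constants, and they are not designed to be fast in practice. Finally, our results do not cover the squared exponential covariance or the particular iteration proposed in \cite{DW}.

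\appendix

\section{Standard facts and proof of Proposition \ref{reg}}\label{appA}

\subsection{Standard facts}
\begin{itemize}
\item[(F1)] For $\lambda\geq1$ and each $j$, $\sum_{\lambda_k\leq\lambda}|\nabla^j\varphi_k(x)|^2\lesssim\lambda^{d+2j}$. Since $\nu>2$, $H^s$ embeds in $C^2$. It is an algebra, and composition with a smooth function maps its bounded sets to bounded sets \cite[Chapter 2]{BCD}.
\item[(F2)] With probability at least $1-2e^{-t^2/2}$, a standard Gaussian $p\times q$ matrix has norm at most $\sqrt p+\sqrt q+t$ and, if $p\geq q$, smallest singular value at least $\sqrt p-\sqrt q-t$ \cite[Corollary 5.35]{Ver}.
\item[(F3)] Let $j\leq3$. Suppose $\zeta_1,\ldots,\zeta_j$ are random vectors in $\R^p$ with sub-Gaussian norm at most one. With probability at least $1-2e^{-p}$, the average of $\prod_l\ip{v_l}{\zeta_l}$ over $n'$ independent copies is within $C\{(p/n')^{1/2}+p^{\max(1,j/2)}/n'\}$ of its mean for all unit vectors $v_l$. This is \cite[Theorem 3.1]{KC} with a union bound over nets of the sphere.
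\item[(F4)] Independent centered vectors $X_i$ in a Hilbert space satisfy, for $p\geq2$,
$\|\sum X_i\|_{L^p}\leq C\{(p\sum\E|X_i|^2)^{1/2}+p\|\max_i|X_i|\|_{L^p}\}$ \cite[Theorem 4.1]{Pin}.
\item[(F5)] Suppose $\Sigma\succeq0$ and $\|\hat\Sigma-\Sigma-tI\|\leq\delta$ for a scalar $t$. If $\Pi$ projects onto the leading $p$ eigenvectors of $\hat\Sigma$, then $\|(I-\Pi)\Sigma(I-\Pi)\|$ is at most $2\delta$ plus the $(p+1)$th eigenvalue of $\Sigma$. This follows from Weyl's inequality.
\end{itemize}

Write $F_{(l)}$ for the part of the expansion of $F$ with $2^l\leq\lambda_k<2^{l+1}$. By (F1) and the Cauchy--Schwarz inequality,
\begin{equation}\label{band}
\|\nabla^jF_{(l)}\|_\infty\lesssim2^{l(j-\nu)}\|F\|_{H^s}.
\end{equation}
Suppose $\iota$ is regular, $1/n\leq h\leq h_0$, and $f$ equals $\ip v\iota+F$ plus a constant. By (R1), \eqref{band} and Taylor's theorem, $f$ is within $Ch^\nu(|v|+\|F\|_{H^s})$ of a polynomial of degree $\ell$ in normal coordinates on $B(x,h)$. Equivalence of norms on polynomials gives
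\begin{equation}\label{local}
|f(x)|\lesssim h^{-d/2}\|f\|_{L^2\{B(x,h)\}}+h^\nu(|v|+\|F\|_{H^s}).
\end{equation}

\subsection{Proof of Proposition \ref{reg}}
(1) Each event below fails with probability at most $Ce^{-cD}$. By (F1) and (F2), for all $l$ the matrix with columns $\xi_k$, $2^l\leq\lambda_k<2^{l+1}$, has norm at most $C(\sqrt D+2^{ld/2})$. Hence
\begin{equation}\label{crude}
\|\ip v{\iota_{(l)}}\|_{H^s}\lesssim(1+2^{ld/2}D^{-1/2})|v|.
\end{equation}
At a fixed point, each derivative of order $j\leq\ell+1$ of the random part of $\iota_{(l)}$ is $\mathcal N(0,t^2I_D/D)$ with $t\lesssim2^{l(j-\nu)}$. Apply the chi-square tail bound on a net of $M$ with mesh $2^{-l(1+d/2)}$, which has at most $C2^{Cl}$ points. Between net points, use \eqref{band} and \eqref{crude} for derivatives of order $j+1$. With \eqref{band} for the mean, we obtain, for all $l$,
\[
\|\nabla^j\iota_{(l)}\|_\infty\lesssim2^{l(j-\nu)}(1+l/D)^{1/2}.
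\]
Since $\log n\lesssim D$, summing over $l$ gives $\|\iota\|_{C^2}\lesssim1$ and (R1) for $\iota_h=\sum_{2^l\leq1/h}\iota_{(l)}$.

Let $q=\lfloor D/100\rfloor$. If $Dh^d\geq A$ with $A$ large, then $\iota_h$ involves only indices $k\leq q$. The matrix $(\xi_1,\ldots,\xi_q)$ has norm at most $3\sqrt D$, so $\|\ip v{\iota_h}\|_{H^s}\lesssim|v|$. By \eqref{crude},
\[
\|\ip v{\iota-\iota_h}\|_2\lesssim(h^s+h^\nu D^{-1/2})|v|\lesssim h^s|v|.
\]
This proves (R2).

Next take the first $\lceil D/2\rceil$ rows of the matrix with columns $\lambda_k^s\int\iota\varphi_k$, $k\leq q$. Project onto the orthogonal complement of the range of its mean. This leaves $\rho D^{-1/2}$ times a standard Gaussian matrix with at least $0.49D$ rows. By (F2), the smallest singular value is at least $\rho/4$. Hence, for each $F$ there is $v$, supported on these coordinates, such that $|v|\lesssim\|F\|_{H^s}$ and $\ip v\iota$ has the same first $q$ Fourier coefficients as $F$. The remaining parts of both functions have $L^2$ norm at most $Ch^s\|F\|_{H^s}$. This proves (R3).

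(2) and (3). Fix a smooth embedding $\Phi:M\to\R^{2d+1}$. By (R3) with $h=n^{-1/(4d)}$, there are bounded vectors $v_j$ with $\|\ip{v_j}\iota-\Phi_j\|_2=o(1)$. Put $\Sigma=\int\iota\iota^\top dP$. Let $\Pi$ be the projection onto the first $\lceil D/2\rceil$ coordinates, or any orthogonal projection with $\|(I-\Pi)\Sigma(I-\Pi)\|\leq\epsilon_0$. Then $\ip{v_j}{\Pi\iota}-\Phi_j$ has $L^2$ norm at most $C\sqrt{\epsilon_0}+o(1)$ and bounded $C^2$ norm. By interpolation, its $C^1$ norm is as small as we wish when $\epsilon_0$ is a small constant. Therefore $|\Pi\iota(x)-\Pi\iota(x')|\gtrsim d_M(x,x')$.

It remains to check that $VV^\top$ is such a projection. Bound the signal term by Hoeffding's inequality in Hilbert--Schmidt norm and the other terms by (F2). With probability at least $1-C/n$, the average of $y_iy_i^\top$ is within
\[
C\big\{(\log n/n)^{1/2}+(\sigma+\sigma^2)(D/n)^{1/2}+\sigma^2D/n\big\}
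\]
of $\Sigma+\sigma^2I$. Since $\mathrm{tr}\,\Sigma\leq A^2$, (F5) applies with $m=\lceil3A^2/\epsilon_0\rceil$ and $c_0$ small. \qed

\section{Proof of Theorem \ref{regthm}}\label{appB}

In this section, $\Lambda$ denotes $C\exp(C\sigma^2/h^2)$, where $C$ may change from line to line. We choose $C_1$ last. Write $t_i=t_i^0+2\sigma Z_i/h$, where $t_i^0=\{g(x_i)-a\}/h$ and $Z_i\sim\mathcal N(0,I_m)$. Let $f$ be $\mathsf K$ times a monomial of degree at most $2\ell$. Then $\E\{f^*(t_i)\mid x_i\}=f(t_i^0)$. Integration by parts in the Fourier inversion formula gives, for each fixed $J$,
\begin{equation}\label{B1}
|f^*(t)-f(t)|\leq\Lambda(\sigma/h)(1+|t|)^{-J}.
\end{equation}
Let $x_a$ minimize $|g-a|$. By \eqref{bilip}, $|g-a|\geq|g-g(x_a)|/2\gtrsim d_M(\cdot,x_a)$. We thus have
\begin{equation}\label{B2}
\E(1+|t_i^0|)^{-d-1}\lesssim h^d,\qquad 1+|t_i^0|\leq(1+|t_i|)(1+2\sigma|Z_i|/h).
\end{equation}

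\emph{Step 1: the design.} Put $\Gamma=\E\hat\Gamma$. There are at most $n^C$ pairs $(a,S)$. By \eqref{cond}, \eqref{B1}, \eqref{B2} and Bernstein's inequality, with probability at least $1-C/n$ all of them satisfy
\begin{equation}\label{B3}
\|\hat\Gamma-\Gamma\|\leq c_1/2,\qquad\sum_i|(\mathsf K\phi)^*(t_i)|^2\leq\Lambda nh^d.
\end{equation}
For each $x_0$, the Cauchy--Binet formula gives a set $S$ for which $dg_S(x_0)$ has a bounded inverse. Then $g_S\{B(x_0,h)\}$ contains a ball of radius $ch$. If $|a-g(x_0)|\leq h$, equivalence of norms on polynomials gives $\Gamma\succeq2c_1I$. This defines $c_1$, and such pairs are accepted.

Conversely, an accepted pair has $\Gamma\succeq c_1I/2$. Fix a pair with this property. The constant entry of $\Gamma$ is at most $C\{1+|g(x_a)-a|/h\}^{-1}$, so $|g(x_a)-a|\lesssim h$. For a unit vector $u$, test $\Gamma$ on the affine polynomial $u\cdot[t-\{g(x_a)-a\}/h]_S$. This gives $c_1\lesssim|u^\top dg_S(x_a)|^2+h^2$, so $dg_S(x_a)$ has a bounded inverse. By the inverse function theorem, $g_S$ is a chart on a ball of fixed radius around $x_a$, and $g_S(x)=a_S$ for some $x\in B(x_a,Ch)$.

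\emph{Step 2: a local polynomial.} Put $g_h=V^\top\iota_h$ and $\vartheta=(\ell+1-\nu)/\ell\leq1$. Interpolation in (R1) gives $\|g_h-g\|_{C^1}\lesssim h^{\nu/2}$ and $\|\nabla^j\iota_h\|_\infty\lesssim h^{-(j-1)\vartheta}$ for $1\leq j\leq\ell+1$. By the chain rule, $\iota_h\circ g_{h,S}^{-1}$ satisfies the same derivative bounds on a ball of fixed radius. Take its Taylor polynomial of degree $\ell$ at $g_{h,S}(x)$, and write its value at $a_S+ht_S$ as $\beta^\top\phi(t)$. All rows of $\beta$ except the first are $O(h)$. For $t^0=\{g(x')-a\}/h$,
\begin{equation}\label{B4}
|\iota(x')-\beta^\top\phi(t^0)|\lesssim h^\nu(1+|t^0|)^{2\ell+1}\qquad(x'\in M).
\end{equation}
On a ball of fixed radius around $x$, this follows from Taylor's theorem and (R1). Elsewhere $|t^0|\asymp1/h$ and the bound is immediate. Taking $x'=x$ shows that the first row of $\beta$ is within $Ch^\nu$ of $\iota(x)$.

\emph{Step 3: fluctuations.} The noise in $y_i^{(1)}$ is independent of the $t_i$. By \eqref{B3} and the chi-square bound, its contribution to $\hat b$ is at most $\Lambda\sigma\{D/(nh^d)\}^{1/2}\lesssim h^\nu$, except with probability $Ce^{-D}$. The rest of $\hat b-\hat\Gamma\beta$ is the average of $h^{-d}\Delta_i$, where
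\[
\Delta_i=(\mathsf K\phi)^*(t_i)\iota(x_i)^\top-(\mathsf K\phi\phi^\top)^*(t_i)\beta.
\]
By unbiasedness and \eqref{B4}, $|\E\Delta_i|\lesssim h^{\nu+d}$. Subtracting the same vector from $\iota$ and from the first row of $\beta$ leaves $\Delta_i$ unchanged. We may therefore assume that $|\beta|\lesssim h$ and $|\iota(x_i)|\lesssim h(1+|t_i^0|)$. Remove the stars using \eqref{B1}, replace $\beta^\top\phi(t_i)$ by $\beta^\top\phi(t_i^0)$, and apply \eqref{B4} and \eqref{B2}. This gives
\[
|\Delta_i|\leq\Lambda\{h^\nu+\sigma(1+|Z_i|)^C\}(1+|t_i^0|)^{-d-1}.
\]
Apply (F4) with $p=C\log n$ and a union bound. With probability at least $1-C/n$, each average is within
\[
\Lambda\{h^\nu\sqrt{\log n}+\sigma(\log n)^C\}(nh^d)^{-1/2}\lesssim h^\nu
\]
of its mean. Here we used \eqref{cond} and $(\log n)^C\leq\sqrt D$.

Thus $|\hat\Gamma^{-1}\hat b-\beta|\lesssim h^\nu$, and every output is within $Ch^\nu$ of its point $\iota(x)$. Given $x_0$, take $S$ as in Step 1 and the grid point $a$ nearest to $g(x_0)$. This pair is accepted. Since $g_S$ is a chart near $x_0$, we have $d_M(x,x_0)\lesssim|a_S-g_S(x_0)|\lesssim h^\nu$. \qed

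\section{Proof of Theorem \ref{sos}}\label{appC}

It suffices to arrange that $\sum F_j^2$ is a constant of order one, and then rescale. Use normal coordinates $y$ at $x$, and let $B_t$ denote the Euclidean ball of radius $t$ about $0$. Fix a smooth $\eta:\R^d\to[0,1]$ equal to one on $B_1$ and supported in $B_2$. Put $\chi(z)=\eta(z/2)$, so that $\chi=1$ on $B_2$.

\emph{Step 1: decomposition by distance from $x$.} Multiply $Q$ by a fixed cutoff equal to one near $x$. Expand the result in compactly supported orthonormal wavelets of class $C^{k+2}$, where $k=\lceil s\rceil$. Recall that the $H^s$ norm is equivalent to the $\ell^2$ norm of the coefficients, weighted by $2^{js}$ at level $j$ \cite{Mey}.

Let $\phi_t$ be the part of the expansion formed by the wavelets whose supporting cubes lie in $B_{2^{-t}}$ but not in $B_{2^{-t-1}}$. Let $a_t$ be the weighted $\ell^2$ norm of its coefficients. Then $\sum_{t\geq0}a_t^2\lesssim1$. By scaling, $z\mapsto2^{t\nu}\phi_t(2^{-t}z)$ has $H^s$ norm $O(a_t)$. Its $C^{k+2}(B_{1/4})$ norm is also $O(a_t)$, because the rescaled cubes that meet $B_{1/4}$ have diameter between $1/4$ and $2$. With $\gamma=(\nu-2)/2$, define
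\[
\bar a_t=2^{-\gamma t}+\sum_{t'\geq0}2^{-\gamma|t-t'|}a_{t'}.
\]
Then $\sum\bar a_t^2\lesssim1$ and $\bar a_{t+1}\leq2^\gamma\bar a_t$.

Let $l_t$ be the first order Taylor polynomial of $\sum_{t'\geq t}\phi_{t'}$ at $0$. The coefficients of $2^{t\nu}l_t(2^{-t}z)$ are at most $C\sum_{t'\geq t}2^{-(\nu-1)(t'-t)}a_{t'}\lesssim\bar a_t$. Put
\[
R_t(y)=\sum_{t'\geq t}\phi_{t'}(y)-\eta(2^ty)l_t(y),\qquad f_t(z)=2^{t\nu}\bar a_t^{-1}(R_t-R_{t+1})(2^{-t}z).
\]
Then $f_t$ is supported in $B_2$ and is bounded in both $H^s$ and $C^{k+2}(B_{1/4})$. It vanishes at $0$ together with its gradient. Hence $f_t(z)=z^\top b_t(z)z$, where
\[
b_t(z)=\eta(8z)\int_0^1(1-u)\nabla^2f_t(uz)\,du+\{1-\eta(8z)\}\frac{f_t(z)}{|z|^2}I.
\]
The symmetric matrix field $b_t$ is supported in $B_2$ and bounded in $H^s$, uniformly in $t$.

\emph{Step 2: two telescoping sums.} For large constants $K_1,K_2$ and $z=2^ty$, define
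\[
E_t=R_t+K_1\bar a_t2^{-t\nu}\chi(z)^2|z|^2,\qquad\Psi_t=K_2\chi(z)^2e^{-|z|^2}.
\]
Since $\chi(2z)=\eta(z)=\chi(z)\eta(z)$, we have
\[
E_t-E_{t+1}=\bar a_t2^{-t\nu}\chi^2z^\top U_tz,\qquad\Psi_t-\Psi_{t+1}=K_2\chi^2\beta|z|^2,
\]
where
\[
U_t=K_1\Big(1-2^{2-\nu}\frac{\bar a_{t+1}}{\bar a_t}\eta^2\Big)I+b_t,\qquad\beta(z)=\frac{e^{-|z|^2}-\eta(z)^2e^{-4|z|^2}}{|z|^2}.
\]
Because $2^{2-\nu}\bar a_{t+1}/\bar a_t\leq2^{-\gamma}<1$, we can choose $K_1$ so that $I\preceq U_t\preceq CI$ for all $t$. The function $\beta$ is smooth and positive. We can therefore choose $K_2$ so that $K_2\beta I-U_t\succeq I$ on $B_5$.

At level $t$, take the $d$ components of $\chi U_t^{1/2}z$, each with weight $\alpha_j=\bar a_t2^{-t\nu}$. Also take the $d$ components of $\chi(K_2\beta I-U_t)^{1/2}z$, each with weight zero. Their squares sum to $\Psi_t-\Psi_{t+1}$, and their weighted squares sum to $E_t-E_{t+1}$. By (F1), they are bounded in $H^s$ as functions of $z$. As functions on $M$, their norms are therefore $O(2^{t\nu})$.

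\emph{Step 3: the finest and coarsest scales.} The function $E_t$ is supported in $B_{2^{2-t}}$ and tends uniformly to zero. Summing its increments gives
\begin{equation}\label{Et}
|E_t(y)|\leq C2^{-t(\nu-2)}|y|^2.
\end{equation}
Fix $t_0$ large enough that $B_{2^{3-t_0}}$ lies where the initial cutoff equals one and $Q_0=Q-E_{t_0}\geq d_M(\cdot,x)^2/(2A_1)$. Let $T\geq t_0$ be the least integer with $2^{-T}\leq h$. Use the functions of Step 2 for $t_0\leq t<T$, and add $\Psi_T^{1/2}$ with weight zero. Their squares sum to $\Psi_{t_0}$, and their weighted squares sum to $E_{t_0}-E_T$.

Near $x$, $Q_0$ is a smooth term plus a bounded number of basis functions of bounded level. It is therefore bounded in $C^{k+2}$ on a ball of fixed radius. On a smaller such ball, Taylor's formula gives $Q_0=y^\top H(y)y$, with $H$ bounded in $C^k$ and $H\succeq I/(4A_1)$. Choose smooth $\zeta_1,\zeta_2$ with $\zeta_1^2+\zeta_2^2=1$, where $\zeta_1$ is supported in this ball and $\zeta_2$ vanishes near $x$. Then
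\[
Q_0=|\zeta_1H^{1/2}y|^2+(\zeta_2Q_0^{1/2})^2.
\]
Add these $d+1$ functions with weight one. Finally, add $(K_3-Q_0-\Psi_{t_0})^{1/2}$ with weight zero, where the constant $K_3$ makes the radicand at least one. These last $d+2$ functions are bounded in $H^s$.

Now $\sum F_j^2=K_3$ and $Q-\sum\alpha_jF_j^2=E_T$. By \eqref{Et}, $\|E_T\|_2\lesssim2^{-Ts}\leq h^s$. Moreover,
\[
\sum_j(\alpha_j^2+h^{2\nu})\|F_j\|_{H^s}^2\lesssim1+\sum_{t\leq T}(\bar a_t^2+h^{2\nu}2^{2t\nu})\lesssim1.
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{covthm}}\label{appD}

Put $h=\hc$ and $\epsilon=h^\nu/\sigma$. The definition of $\hc$ and the inequalities $h\leq r\leq\sigma$ give
\begin{equation}\label{ident}
(\epsilon\kappa)^4=\frac D{nr^d},\qquad\epsilon\leq1,\qquad\kappa\leq1,\qquad\epsilon^2\leq h^\nu,\qquad h^{-(4\nu+d-4)}\leq\frac nD\leq D.
\end{equation}
In particular, $h\geq1/n$ and $h^{-d}\leq D^{d/(d+4)}$, so (R2) and (R3) apply and $N\leq D$. Write $F_v=\ip v{\iota_h}$.

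If $K\sigma\leq h_0$, then $h\leq\sigma$ implies $n\sigma^{2s-2}\geq D$, and so $n\sigma^d\geq D$. Thus \eqref{cond} holds at bandwidth $K\sigma$ when $K$ is large. If $K\sigma>h_0$, then $r\asymp1$. In both cases we may condition on having at most $n^C$ centers, with $d_H[\{z_k\},\iota(M)]\lesssim r$. Choose $\bar x_k$ with $|\iota(\bar x_k)-z_k|\lesssim r$, and put
\[
\omega_k(x)=\exp\{-|g(x)-V^\top z_k|^2/(64\sigma^2)\}.
\]
By \eqref{bilip}, $\omega_k\lesssim\exp\{-cd_M(\cdot,\bar x_k)^2/r^2\}$, and $\omega_k\gtrsim1$ within distance $O(r)$ of $\bar x_k$. Also, $\omega_k(x')\gtrsim\omega_k(x)^2$ when $d_M(x,x')\leq h$.

A Gaussian integral shows that, given $x_i$, Steps 2 and 3 keep sample $i$ with probabilities $(7/8)^{m/2}\omega_k(x_i)$ and $2^{-m/2}\omega_k(x_i)^4$. Except with probability $Ce^{-cD}$, each kept sample therefore has size of order $nr^d\geq D$. Its latent points are independent, with density of order $r^{-d}\omega_k$ in Step 2 and $r^{-d}\omega_k^4$ in Step 3. Let $P_k$ be the latter law. The noise in the copies $y_i^{(1)},y_i^{(2)},y_i^{(3)}$ is independent of the selection. Hence, for these copies, the kept vectors $y_i^{(j)}-z_k$ have sub-Gaussian norm $O(\sigma)$.

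\subsection{Preliminary lemmas}
Put $\psi_k=\mathcal P_k\circ\iota$. The next three lemmas hold together with probability at least $1-C/n$.

\begin{lemma}\label{L1}
For all $k,v,F$, put $\theta=\theta_h(v,F)$ and $e_k=\ip v{\psi_k}-F$. Then
\[
\|\omega_ke_k\|_\infty\lesssim h^\nu\theta,\qquad\|e_k\|_{L^2(P_k)}\lesssim\kappa h^\nu\theta,\qquad\|e_k^2\|_{L^2(P_k)}\lesssim\kappa h^{2\nu}\theta^2.
\]
\end{lemma}
\begin{proof}
Let $\Sigma_k=\int(\iota-z_k)(\iota-z_k)^\top\omega_k\,dP$. For unit $v$, (R2) shows that $\ip v{\iota-z_k}$ is within $Ch^s$ in $L^2$ of $F_v-\ip v{z_k}$, which is bounded in $H^s$. Expand this function in wavelets, using a fixed finite atlas. At most $C(r\log n/h)^d\leq N$ basis functions of scale at least $h$ meet $B(\bar x_k,r\log n)$. Their coefficients vanish for $v$ in a subspace of codimension at most $N$. For such $v$, the $L^2$ norm on this ball is $O(h^s)$. Outside the ball, $\omega_k\leq h^{2s}$. Thus the $(N+1)$th eigenvalue of $\Sigma_k$ is $O(h^{2s})$.

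By (F3) and \eqref{ident}, the local covariance matrix is within $C\sigma^2\{D/(nr^d)\}^{1/2}=Ch^{2s}r^{-d}$ of $\Sigma_k/\int\omega_kdP+4\sigma^2I$. By (F5), $\int\ip v{\iota-\psi_k}^2\omega_kdP\lesssim h^{2s}|v|^2$. Hence $\|\omega_k^{1/2}e_k\|_2\lesssim h^s\theta$. Now \eqref{local} and $\omega_k(x')\gtrsim\omega_k(x)^2$ give the first bound. The other two follow from $dP_k\lesssim r^{-d}\omega_k^4dP$ and $r^{-d/2}h^s=\kappa h^\nu$.
\end{proof}

Define $\|v\|_k=\|\ip v{\psi_k}\|_{L^2(P_k)}$ and $[v]_k=\kappa(\|v\|_k^2+h^{2\nu}\kappa^2|v|^2)^{1/2}$. For a family $w$, put $u_k=\ip{w_k}{\psi_k}$ and
\[
L_w(f)=\sum_k\int u_kf\,dP_k.
\]

\begin{lemma}\label{L2}
The map $w\mapsto\|w\|_*$ is a norm, $\|w\|_*\asymp\sum_k[w_k]_k$, and $|L_w(f)|\lesssim h^{-d/2}\|w\|_*\|f\|_2$. For each $w$, there is a probability measure $\varpi_w$ on $M$ such that, for all $v,F$ and $\theta=\theta_h(v,F)$,
\begin{gather*}
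|\hat p(w)-L_w(1)|\lesssim\|w\|_*h^\nu,\qquad|\ip v{\hat z(w)}-L_w(F)|\lesssim\|w\|_*h^\nu\theta,\\
|v^\top\hat T(w)v-L_w(F^2)|\lesssim\|w\|_*\big\{h^\nu\theta\|F\|_{L^2(\varpi_w)}+h^{2\nu}\theta^2\big\}.
\end{gather*}
\end{lemma}
\begin{proof}
Condition on $\Pi_k$, and let $\mu_{k,j}=\int\psi_k^{\otimes j}dP_k$ be the mean of $\hat\mu_{k,j}$. Apply (F3) to the $(N+1)$-dimensional vectors $(1,\Pi_k(y_i^{(l)}-z_k)/\sigma)$. By \eqref{ident}, $N^2\leq nr^d$, so the error in (F3) is $\delta\lesssim\{N/(nr^d)\}^{1/2}$. Moreover,
\[
\frac{\delta^2}{\kappa^4\epsilon^6}\lesssim\frac{(\log n)^{2d}}{D(\epsilon\kappa)^2}\leq\frac{(\log n)^{2d}\sqrt n}{D^{3/2}}=o(1).
\]
Since $N\geq\log^2n$, we may take a union bound over $k$. Using $|\ip v{z_k}|\leq\|v\|_k+Cr|v|$, we obtain
\begin{equation}\label{mom}
|(\hat\mu_{k,j}-\mu_{k,j})(v_1,\ldots,v_j)|\leq o(1)\kappa^2\epsilon^3\prod_{l=1}^j(\sigma|v_l|+\|v_l\|_k).
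\end{equation}
Note that $\sigma|v|+\|v\|_k\leq2[v]_k/(\epsilon\kappa^2)$. With $j=2$, this shows that the quadratic forms defining $\|\cdot\|_*$ are positive definite and equivalent to $[\cdot]_k^2$. The bound on $L_w(f)$ follows from $\|u_k\|_{L^2(P_k)}\leq[w_k]_k/\kappa$ and $\|f\|_{L^2(P_k)}\lesssim r^{-d/2}\|f\|_2$.

Now take $v_1=w_k$ and all other arguments equal to $v$. The right side of \eqref{mom} is at most $[w_k]_k\epsilon^2(\sigma|v|+\|v\|_k)^{j-1}$. We have $\|v\|_k\lesssim|v|$, and $\|v\|_k\leq\|F\|_{L^2(P_k)}+Ch^\nu\theta$ by Lemma \ref{L1}. By \eqref{ident}, the errors for $j=1,2,3$ are therefore at most $C[w_k]_k$ times
\[
h^\nu,\qquad h^\nu\theta,\qquad h^\nu\theta\|F\|_{L^2(P_k)}+h^{2\nu}\theta^2,
\]
respectively. It remains to replace $\ip v{\psi_k}=F+e_k$ by $F$. Let $P_k'$ be the probability measure proportional to $u_k^2P_k$, or $P_k$ if $u_k=0$. By Lemma \ref{L1} and the Cauchy--Schwarz inequality,
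\begin{gather*}
\int|u_ke_k|\,dP_k\lesssim[w_k]_kh^\nu\theta,\\
\int|u_k(2Fe_k+e_k^2)|\,dP_k\lesssim[w_k]_k\big\{h^\nu\theta\|F\|_{L^2(P_k')}+h^{2\nu}\theta^2\big\}.
\end{gather*}
Sum over $k$ and apply Jensen's inequality, with $\varpi_w$ proportional to $\sum_k[w_k]_k(P_k+P_k')$.
\end{proof}

\begin{lemma}\label{L3}
There is a Borel map $x\mapsto w^x$ with $\|w^x\|_*\lesssim1$ and $|L_{w^x}(F)-F(x)|\lesssim h^\nu\|F\|_{H^s}$ for all $F$.
\end{lemma}
\begin{proof}
Take the first $k$ for which $z_k$ is nearest to $\iota(x)$. Then $\omega_k\gtrsim1$ on $B(x,h)$, and \eqref{local} gives $|\ip v{\psi_k(x)}|\lesssim[v]_k/\kappa^2$. Let the only nonzero component of $w^x$ be the solution $w_k$ of the ridge equations
\[
\int u_k\ip v{\psi_k}\,dP_k+h^{2\nu}\kappa^2\ip{w_k}v=\ip v{\psi_k(x)}\qquad(v\in\R^D).
\]
Taking $v=w_k$ gives $[w_k]_k\lesssim1$. Given $F$, choose $v$ by (R3). Then
\[
L_{w^x}(F)-F(x)=e_k(x)-\int u_ke_k\,dP_k-h^{2\nu}\kappa^2\ip{w_k}v.
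\]
Each term is $O(h^\nu\|F\|_{H^s})$, by Lemma \ref{L1} and $|w_k|\lesssim h^{-\nu}\kappa^{-2}$.
\end{proof}

The last lemma is deterministic.

\begin{lemma}\label{L4}
For each bounded linear functional $e$ on $H^s$, there is a probability measure $\mu$ on $M$ such that $|e(F^2)|\lesssim\|e\|\,\|F\|_{H^s}\|F\|_{L^2(\mu)}$ for all $F\in H^s$.
\end{lemma}
\begin{proof}
On $\R^d$, Bony's decomposition gives $F^2=2T_FF+R(F,F)$. Both $(F,G)\mapsto T_FG$ and $R$ are bounded bilinear maps from $L^\infty\times H^s$ to $H^s$ \cite[Theorems 2.82 and 2.85]{BCD}. Apply this to the functions $\chi_iF$, where the $\chi_i$ are supported in charts and $\sum\chi_i^2=1$. Multiply each result by a cutoff equal to one on the support of $\chi_i$, and sum. We obtain a bounded bilinear map $\mathcal B:C(M)\times H^s\to H^s$ with $\mathcal B(F,F)=F^2$.

The little Grothendieck theorem \cite[Section 5]{Pis} states that for each bounded linear map $U$ from $C(M)$ to a Hilbert space, some probability measure $\mu$ satisfies $\|UF\|\leq(\pi/2)^{1/2}\|U\|\,\|F\|_{L^2(\mu)}$ for all $F$. Apply it to $UF=e\{\mathcal B(F,\cdot)\}\in(H^s)^*$.
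\end{proof}

\subsection{Every point of the manifold gives a solution}
Put $G=V^\top\iota_h$. Its components are bounded in $H^s$ by (R2). Since $\|G-g\|_{C^1}\lesssim h^{\nu/2}$, it satisfies \eqref{bilip}.

For a probability measure $\mu$ on $M$, put $w^\mu=\int w^xd\mu(x)$. By Lemma \ref{L3}, $\|w^\mu\|_*\lesssim1$, and $L_{w^\mu}-\mu$ has norm $O(h^\nu)$ on $H^s$. Let $\mu^+$ be the average of $\varpi_{w^\mu}$ and the measure that Lemma \ref{L4} assigns to $L_{w^\mu}-\mu$. By Lemma \ref{L2} and (R2), every unit vector $v$ satisfies
\begin{equation}\label{plus}
\Big|v^\top\hat T(w^\mu)v-\int F_v^2\,d\mu\Big|\lesssim h^\nu\|F_v\|_{L^2(\mu^+)}+h^{2\nu}.
\end{equation}
Fix $x_0\in M$. Let $\mu_0$ be the point mass at $x_0$, let $\mu_{j+1}=\mu_j^+$, and put $\bar\mu=\sum_{j\geq1}2^{-j}\mu_j$. Take $w=w^{x_0}$ and $w'=w^{\bar\mu}=\sum_{j\geq1}2^{-j}w^{\mu_j}$. Both $\mu_1$ and $\sum_{j\geq1}2^{-j}\mu_{j+1}$ are at most $2\bar\mu$. With $U=\|F_v\|_{L^2(\bar\mu)}$, \eqref{plus} and Jensen's inequality give, for all $\tau\geq0$,
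\[
v^\top\hat T(w'+\tau w)v\geq U^2-C(1+\tau)(h^\nu U+h^{2\nu})\geq-C'(1+\tau^2)h^{2\nu}.
\]
This is \eqref{S2} when $B$ is large. If $a$ is the grid point nearest to $G(x_0)$, then \eqref{S1} and \eqref{S3} follow from Lemmas \ref{L2} and \ref{L3} and from \eqref{plus}. We now fix $B$, so that the program is feasible for every such $a$.

\subsection{Every solution gives a point of the manifold}
Let $w,w'$ solve the program for some $a$, and write $L=L_w$. Because $\hat T$ is linear, \eqref{S2} holds for all real $\tau\in[0,h^{-\nu}]$ with a larger constant. Given $F\in H^s$, choose $v$ by (R3). Lemma \ref{L2} and Young's inequality give
\begin{equation}\label{pos}
\tau L(F^2)+L_{w'}(F^2)+\int F^2\,d(\varpi_w+\varpi_{w'})\geq-C(1+\tau^2)h^{2\nu}\|F\|_{H^s}^2.
\end{equation}
Let $Q$ satisfy the hypotheses of Theorem \ref{sos} with $A_1\lesssim1$, and let $C_2$ be the bound on its weights $\alpha_j$. Apply \eqref{pos} to $F_j$ with $\tau=\alpha_j/(C_2h^\nu)$, and sum over $j$. Since $\sum F_j^2=1$,
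\[
\frac1{C_2h^\nu}L\Big(\sum_j\alpha_jF_j^2\Big)+L_{w'}(1)+2\geq-C\sum_j(h^{2\nu}+\alpha_j^2)\|F_j\|_{H^s}^2\geq-C'.
\]
By \eqref{S1} and Lemma \ref{L2}, $L_{w'}(1)\leq C$ and $|L(Q-\sum\alpha_jF_j^2)|\lesssim h^{s-d/2}=h^\nu$. We conclude that
\begin{equation}\label{key}
L(Q)\geq-Ch^\nu.
\end{equation}

By \eqref{S1}, \eqref{S3} and Lemma \ref{L2}, we have $L(1)=1+O(h^\nu)$, $L(G)=a+O(h^\nu)$ and $L(|G-a|^2)\leq Ch^\nu$. Let $x$ minimize $|G-a|$, with minimum $\delta$, and put $Q_x=|G-G(x)|^2$. Expanding the square gives $L(Q_x)\leq\delta^2+Ch^\nu$. Apply \eqref{key} to $Q=|G-a|^2-\delta^2+Q_x/2$. This gives $-\delta^2/2+Ch^\nu\geq-Ch^\nu$. Hence $\delta^2\lesssim h^\nu$ and $L(Q_x)\leq Ch^\nu$.

Now let $\|F\|_{H^s}\leq1$. Since $dG(x)$ has a bounded left inverse, we can write
\[
F=F(x)+b\cdot\{G-G(x)\}+F',
\]
where $b$ is a bounded vector in the range of $dG(x)$, $F'(x)=0$ and $dF'(x)=0$. By the choice of $x$, $b$ is orthogonal to $a-G(x)$. Thus $L[b\cdot\{G-G(x)\}]=O(h^\nu)$. Since $H^s\subset C^2$, we have $|F'|\lesssim d_M(\cdot,x)^2$. Therefore \eqref{key} applies to $C_3Q_x\pm F'$ for a large constant $C_3$, and $|L(F')|\lesssim h^\nu$. We have proved
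\[
|L(F)-F(x)|\lesssim h^\nu\|F\|_{H^s}.
\]
Taking $F=F_v$ and using Lemma \ref{L2} and (R1), we get $|\hat z(w)-\iota(x)|\lesssim h^\nu$. Taking the components of $G$, we get $|G(x)-a|\lesssim h^\nu$. If $a$ is the grid point nearest to $G(x_0)$, it follows that $d_M(x,x_0)\lesssim h^\nu$. Hence every output is within $Ch^\nu$ of $\iota(M)$, and every point of $\iota(M)$ is within $Ch^\nu$ of an output. \qed

\section{Proof of Theorem \ref{main}}\label{appE}

Put $X=n\sigma^{2s-2}/D$, so that $\hd=\sigma/\sqrt{\log(e+X)}\leq\sigma$.

\subsection{The upper bound}
By Proposition \ref{reg}, we may assume that $\iota$ is regular. If $h_*$ exceeds a constant, the output $\{0\}$ has error at most $A\lesssim h_*^\nu$. Suppose that $h_*$ is small. Then $\sigma^2D/n$ is small. If $\sigma>1$, then $\hc\leq\sigma X^{-1/(4s)}$, and this is $O(\hd)$ whenever $\hd$ is small. Hence $\sigma^4D/n$ is also small, for every $\sigma$, and Proposition \ref{reg}(3) applies.

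If $\hc\leq\hd$, then $\hc\leq\min(r,h_*)$ and Theorem \ref{covthm} applies. Otherwise $h=K\max(\hr,\hd)$, and we check \eqref{cond}. If $h\geq\sigma$, its left side is at least $K^d$, which suffices for large $K$. If $h<\sigma$, then $e+X\geq\exp(K^2\sigma^2/h^2)$, and
\[
\frac{nh^d}{\log n}\geq\frac{nh^{2s}}{\sigma^2D}=X\Big(\frac h\sigma\Big)^{2s}\geq\frac12\exp\{(K^2-s)\sigma^2/h^2\}.
\]
This also suffices for large $K$. Theorem \ref{regthm} completes the proof of (1).

\subsection{Reduction to mutual information}
Constants may now depend on the smooth density $P$. Let $h=c_2h_*$ for a small constant $c_2$. Suppose that $f_1,\ldots,f_q$ satisfy
\begin{equation}\label{system}
\Big\|\sum_jb_jf_j\Big\|_{H^s}^2\leq\sum_j|b_j|^2,\qquad\Big\|\sum_jb_jf_j\Big\|_\infty^2\gtrsim\frac{h^{2\nu}}q\sum_j|b_j|^2,
\end{equation}
for scalar $b_j$ in the first inequality and vectors $b_j$ in the second. The first says that $\sum_jf_j\otimes f_j$ is dominated by the Mat\'ern covariance. We may therefore realize the prior as
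\[
\iota=\iota'+\frac\rho{\sqrt D}\sum_{j=1}^q\Xi_jf_j.
\]
Here the $\Xi_j$ are independent standard Gaussian vectors on the last $\lfloor D/2\rfloor$ coordinates, and $\iota'$ is independent of $\Xi=(\Xi_j)$.

\begin{lemma}\label{fano}
Let $\mathsf I$ be the mutual information between $\Xi$ and the data, given $\iota'$. If $\mathsf I\lesssim qD$, then Theorem \ref{main}(2) holds.
\end{lemma}
\begin{proof}
Fix $\iota'$ and a set $\hat M$. Suppose two values $\Xi^1,\Xi^2$ give regular embeddings $\iota^1,\iota^2$ whose images are within $th^\nu$ of $\hat M$. For each $x$, there is $x'$ with $|\iota^1(x)-\iota^2(x')|\leq2th^\nu$. The two maps have the same first $\lceil D/2\rceil$ coordinates, so Proposition \ref{reg}(2) gives $d_M(x,x')\lesssim th^\nu$. Thus $\|\iota^1-\iota^2\|_\infty\lesssim th^\nu$. By \eqref{system}, $|\Xi^1-\Xi^2|\lesssim t\sqrt{qD}$.

A set of this diameter has Gaussian measure at most $(Ct)^{q\lfloor D/2\rfloor}$. Apply Fano's inequality, comparing the joint law with the law under which $\Xi$ and the data are independent given $\iota'$. For small $t$, we get
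\[
\pr[d_H\{\hat M,\iota(M)\}\leq th^\nu]\leq Ce^{-cD}+\frac{\mathsf I+\log2}{q\lfloor D/2\rfloor\log\{1/(Ct)\}}.
\]
This is at most $\alpha$ when $t$ is small and $n$ is large.
\end{proof}

Suppose first that $h_*\leq(\log n/n)^{1/d}$. There are at least $ch^{-d}$ disjoint balls of radius $h$, each with mass at most $\log n/(2n)$. The number containing no $x_i$ has mean at least $n^{1/3}$ and variance at most its mean. With probability tending to one, there is therefore an empty ball. Condition on the $x_i$, take $q=1$, and let $f_1$ be a smooth bump of height $ch^\nu$ in this ball. Then \eqref{system} holds and $\mathsf I=0$.

In the other cases, fix a chart whose domain contains $[-2,2]^d$, and write $dP=p(x)dx$ there. Let $\chi$ be smooth, even, supported in $(-1,1)^d$ and equal to one on $[-1/2,1/2]^d$. Let $\theta_1,\ldots,\theta_q$ enumerate $2\pi\mathbb Z^d\cap[1/h,2/h]^d$, so that $q\asymp h^{-d}$. Take
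\[
f_j(x)=ch^s\chi(x)\sin(\theta_j\cdot x)/p(x).
\]
Orthogonality of the sines gives \eqref{system} for small $c$.

Let $\mathcal J(\iota)$ be the trace of the Fisher information for $\Xi$ in one observation. As in \cite{ALPC}, we use the Gaussian logarithmic Sobolev inequality. It bounds the relative entropy of a law with respect to the standard Gaussian by half the mean of the squared gradient of the log density ratio. Apply it to the posterior of $\Xi$ given $\iota'$ and the data, and average. The scores of the observations are independent and centered, so
\begin{equation}\label{lsi}
\mathsf I\leq\tfrac n2\,\E\mathcal J(\iota).
\end{equation}
The score for $\Xi_j$ consists of the last coordinates of $\rho\sigma^{-2}D^{-1/2}\E\{\eta_1f_j(x_1)\mid y_1,\iota\}$. Jensen's inequality gives, for every $\iota$,
\begin{equation}\label{easy}
\mathcal J(\iota)\lesssim qh^{2s}/\sigma^2.
\end{equation}
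The same bound holds if $x_1$ is observed. If $h_*\leq(\sigma^2D/n)^{1/(2s)}$, then \eqref{lsi} and \eqref{easy} give $\mathsf I\lesssim qD$. It remains to treat $h_*\leq\min(\hd,\hc)$, in which case $1/n\leq h\leq r$.

\subsection{Fisher information below the noise level}

\begin{lemma}\label{fisher}
If $\iota$ is regular and $1/n\leq h\leq r$, then for a constant $c_3>0$,
\[
\mathcal J(\iota)\lesssim\frac{h^{2s}}{\sigma^2r^d}\Big(\frac{h^{2\nu}}{\sigma^2}+e^{-c_3\sigma^2/h^2}\Big).
\]
\end{lemma}
\begin{proof}
Fix $\iota$ and write $y=y_1$. With the bilinear dot product on $\mathbb C^D$, define the entire map
\[
\Omega(z)=\frac{y-z}\sigma\cdot\frac{\exp\{-(y-z)\cdot(y-z)/(2\sigma^2)\}}{\int\exp\{-|y-\iota|^2/(2\sigma^2)\}\,dP}.
\]
For a random vector field $W$ on $[-1,1]^d$, put
\[
\|W\|_\circ^2=\E\int_{[-1,1]^d}|W|^2dx,\qquad\mathcal S(W)^2=\E\sum_j\Big|\int\chi W\sin(\theta_j\cdot x)\,dx\Big|^2.
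\]
The formula for the score gives $\mathcal J(\iota)\lesssim h^{2s}\sigma^{-2}D^{-1}\mathcal S\{\Omega(\iota)\}^2$. By Bessel's inequality, $\mathcal S(W)\lesssim\|W\|_\circ$. Since $\chi$ is even, $\mathcal S$ vanishes on fields that are constant in $x$.

\emph{Step 1: perturbations of $\Omega$.} Let $\pi(x\mid y)$ be the conditional density of $x_1$ with respect to $P$, and put $Z(x)=\{y-\iota(x)\}/\sigma$. For $u\in\mathbb C^D$,
\[
\Omega\{\iota(x)+\sigma u\}=\pi(x\mid y)\{Z(x)-u\}e^{Z(x)\cdot u-u\cdot u/2}.
\]
For any $f\geq0$, Bayes' formula gives
\[
\E\int f(x,y)\pi(x\mid y)^2\,dP(x)=\E\{f(x_1,y)\pi(x_1\mid y)\}.
\]
The vector $Z=Z(x_1)$ is standard Gaussian and independent of $x_1$. Restrict the integral defining $1/\pi(x_1\mid y)$ to $B(x_1,r)$ and apply Jensen's inequality. This gives $\pi(x_1\mid y)\lesssim r^{-d}e^{Z\cdot b}$, where $b$ is bounded and depends only on $x_1$. Hence $\E\pi(x_1\mid y)^2\lesssim r^{-2d}$. H\"older's inequality also gives
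\[
\|(Z-u)e^{Z\cdot u-u\cdot u/2}-Z\|_{L^4}\lesssim\sqrt D|u|e^{C|u|^2}.
\]
Put $Y=\sqrt Dr^{-d/2}$. By the Cauchy--Schwarz inequality, any deterministic field $u$ satisfies
\begin{equation}\label{pert}
\|\Omega(\iota)\|_\circ\lesssim Y,\qquad\|\Omega(\iota+\sigma u)-\Omega(\iota)\|_\circ\lesssim Y\|u\|_\infty e^{C\|u\|_\infty^2}.
\end{equation}

\emph{Step 2: an analytic approximation.} Let $k$ be a real Schwartz function on $\R$ whose Fourier transform equals one near $0$ and is supported in $[-1/(8\nu),1/(8\nu)]$. It is entire, and $\int|k(u+it)|\,du\lesssim e^{|t|/(4\nu)}$. Multiply $\iota$ by a cutoff supported in the chart and equal to one on $[-1,1]^d$. Convolve the result with $h^{-1}k(\cdot/h)$ in the first coordinate, and call it $\iota^\flat$. The moments of $k$ of positive order vanish, so (R1) gives $|\iota^\flat-\iota|\lesssim h^\nu$ on $[-1,1]^d$. By \eqref{pert},
\begin{equation}\label{rough}
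\mathcal S\{\Omega(\iota)-\Omega(\iota^\flat)\}\lesssim Yh^\nu/\sigma.
\end{equation}
Let $\tau=h\min\{c_3\sigma^2/h^2,2\nu\log(1/h)\}$, let $0\leq t\leq\tau$, and let $e_1$ be the first coordinate vector. The $C^2$ bound on $\iota$ gives $|\partial_1^2\iota^\flat(x+ite_1)|\lesssim e^{t/(4\nu h)}\leq h^{-1/2}$. Since $\tau h^{-1/2}\lesssim1$, we get $|\partial_1\iota^\flat(x+ite_1)|\lesssim1$. Thus $|\iota^\flat(x+ite_1)-\iota(x)|\lesssim t+h^\nu$ on $[-1,1]^d$.

Put $W_t(x)=\Omega\{\iota^\flat(x+ite_1)\}-\bar\Omega$, where $\bar\Omega=0$ if $\sigma\leq1$ and $\bar\Omega=\Omega(0)$ if $\sigma>1$. Apply \eqref{pert}, and in the second case apply it also to $u=-\iota/\sigma$. For small $c_3$,
\begin{equation}\label{strip}
\|W_t\|_\circ\lesssim Y(r/\sigma)e^{Ct^2/\sigma^2}\leq Y(r/\sigma)e^{t/(2h)}.
\end{equation}

\emph{Step 3: shifting the contour.} Put $\chi_t=\sum_{l\leq\ell}(it)^l\partial_1^l\chi/l!$, so that $|(\partial_t-i\partial_1)\chi_t|\lesssim t^\ell$. Define
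\[
I_j(t)=\int\chi_t(x)W_t(x)e^{i\theta_j\cdot(x+ite_1)}\,dx.
\]
By analyticity and integration by parts, $I_j'(t)$ is the same integral with $(\partial_t-i\partial_1)\chi_t$ in place of $\chi_t$. Write $I_j(0)=I_j(\tau)-\int_0^\tau I_j'(t)\,dt$. The coefficients in $\mathcal S(W_0)$ are the imaginary parts of the $I_j(0)$, and $\theta_j\cdot e_1\geq1/h$. The inequalities of Bessel and Minkowski, followed by \eqref{strip}, give
\[
\mathcal S\{\Omega(\iota^\flat)\}=\mathcal S(W_0)\lesssim e^{-\tau/h}\|W_\tau\|_\circ+\int_0^\tau t^\ell e^{-t/h}\|W_t\|_\circ\,dt\lesssim Y\frac r\sigma\big\{e^{-\tau/(2h)}+h^{\ell+1}\big\}.
\]
We have $e^{-\tau/(2h)}\leq h^\nu+e^{-c_3\sigma^2/(2h^2)}$ and $h^{\ell+1}\leq h^\nu$. Adding \eqref{rough} and squaring proves the lemma.
\end{proof}

Use Lemma \ref{fisher} when $\iota$ is regular and \eqref{easy} otherwise. By \eqref{lsi} and $q\asymp h^{-d}$,
\[
\frac{\mathsf I}{qD}\lesssim\Big(\frac h{\hc}\Big)^{4s}+Xe^{-c_3\sigma^2/h^2}+ne^{-cD}.
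\]
The first term is at most one. If $c_2^2\leq c_3$, the second is at most $X/(e+X)$. The third is bounded because $D\geq\sqrt n$. Lemma \ref{fano} completes the proof of Theorem \ref{main}. \qed

\end{document}
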